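\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\hard}{hard}
\DeclareMathOperator{\supp}{supp}

\title{Averaged alternating direction algorithms for $\ell_0$ regularization:
a sharp phase transition below $\ell_1$ minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
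The alternating direction method of multipliers (ADMM) for $\ell_0$-regularized least squares, in the form derived by Song and Xia, discards every entry below a fixed threshold. We ask what it computes when this threshold is far above the entries of the signal, so that no iterate can be accurate. We show that the \emph{average} of the iterates recovers the signal, and can do so from fewer measurements than $\ell_1$ minimization. We consider Gaussian matrices with $m\sim2\rho s\ln(n/s)$ rows, for which $\ell_1$ minimization has its transition at $\rho=1$. Firstly, for fixed generic parameters we find the exact critical value of $\rho$: above it the iteration follows a scalar recursion, and below it the iteration diverges. Secondly, for long memory and a large threshold, the critical value is the largest mean square of a sawtooth function of the amplitudes. It is $1/3$ for every nonincreasing amplitude density and can be brought arbitrarily close to $1/4$ for Gaussian signals. For constant amplitude signals with random signs (CARS signals) it cannot be brought below $1$. Finally, the iterative alternating direction (IAD) algorithm, run with a far too small sparsity level and averaged, also succeeds below $\rho=1$ for every amplitude law without atoms.
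\end{abstract}

\section{Introduction}
Compressed sensing (CS) \cite{donoho,candestao} seeks an $s$-sparse vector $\x\in\mathbb R^n$ from $m\ll n$ linear measurements $\bb=\A\x$. The usual benchmark is $\ell_1$ minimization. For Gaussian $\A$ and $s\ll n$, its phase transition lies at $m\sim2s\ln(n/s)$, whatever the nonzero values of $\x$ are \cite{dt,almt}. A nonconvex alternative is $\ell_0$-regularized least squares ($\ell_0$-LS),
\begin{equation}
\min_{\x}\ \|\x\|_0+\frac1{2\alpha}\|\A\x-\bb\|_2^2. \label{eq:l0}
\end{equation}

Adapting \cite{yz}, Song and Xia \cite[Alg.~2]{sx} derived a linearized ADMM for \eqref{eq:l0}. They showed that it is hard thresholding at a fixed level $\theta$, driven by a sum of past gradients with weights $(1+\gamma)^{-i}$. They gave no guarantee for this iteration. Their analysis concerns IAD, which keeps the $s$ largest entries instead, and two variants of IAD. In their experiments with $\gamma=0.1$, the best of these algorithms came close to $\ell_1$ minimization on CARS signals and surpassed it on Gaussian signals.

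An evident defect of the fixed-threshold iteration is that its iterates have no entries of magnitude in $(0,\theta]$. Its memory, however, does not forget such entries. This suggests our question: \emph{what does ADMM for $\ell_0$-LS compute when its threshold is larger than the entries it is meant to find?}

The general theory of nonconvex ADMM does not answer this. It gives stationarity for large penalty parameters \cite{lipong,tp}, or convergence of averaged iterates under restricted strong convexity \cite{bs}. The closest idea is due to Hu, Genkin and Chklovskii \cite{hgc}, who average the spikes of an integrate-and-fire network. They prove that the residual after time $t$ is $O(1/t)$ and observe performance on a par with $\ell_1$ minimization. For sufficiently weak spikes, such networks provably approximate $\ell_1$ minimization under conditions on the matrix \cite{ccl}. The closest analysis is Takeuchi's state evolution for generalized approximate message passing (GAMP) at sublinear sparsity \cite{takeuchi}, which gives sharp thresholds for a Bayesian denoiser that knows the amplitude law. The phase diagram of \eqref{eq:l0} itself has been studied by methods of statistical physics \cite{barbier}. To our knowledge, no sharp phase transition has been proved for ADMM for $\ell_0$-LS, nor any gain over $\ell_1$ minimization from averaging its iterates.

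In this paper we prove both. Firstly, we show that an entry below the threshold emits a train of spikes with the correct mean, while its multiplier traces a sawtooth. Then we show that false selections are governed by the \emph{mean square} of the multiplier over the support of $\x$. A dual certificate for $\ell_1$ minimization must have maximal magnitude at every point of the support. Sawtooth waves of different speeds drift out of phase, and their mean square is only a third or a quarter of the squared maximum. The number of measurements drops by this factor. For CARS signals the waves stay in phase and nothing is gained. Finally, we give lower bounds valid for all parameters, and an extension to IAD.

Notations: $\A_U$ is the submatrix with columns in $U$, and $\A_j$ is the $j$th column. The vector $\z_U$ agrees with $\z$ on $U$ and vanishes elsewhere. The operator $\hard(\cdot,\theta)$ keeps the entries of magnitude larger than $\theta$, and $H_l$ keeps $l$ entries of largest magnitude. Scalar functions act entrywise. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability, and ``w.h.p.'' means with probability tending to one.

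Throughout, we consider a sequence of CS models
\begin{equation}
\bb=\A\x+\e,\qquad s\to\infty,\quad \frac ns\to\infty,\quad
\frac m{2s\ln(n/s)}\to\rho\in(0,\infty),\quad \frac{\|\e\|^2}s\to\sigma^2\ge0. \label{eq:model}
\end{equation}
The entries of $\A$ are independent $\mathcal N(0,1/m)$, and $\e$ is deterministic. The signal is independent of $\A$ and has a fixed support $S$ of size $s$. Its entries on $S$ are independent copies of a variable $X$ with $\PP(X=0)=0$ and $\E X^2<\infty$. Note that $s/m\to0$ and $m/n\to0$.

\section{Reformulation of the iteration}
\subsection{Averaged ADMM for $\ell_0$-LS}
Let $\beta$ be the penalty parameter and $\tau$ the proximal parameter, and put $\gamma=\alpha\beta$ and $\theta=\sqrt{2\tau/\beta}$. The iteration of \cite[Alg.~2]{sx} is
\begin{align*}
\rr(k+1)&=\tfrac{\gamma}{1+\gamma}\big(\y(k)/\beta+\bb-\A\x(k)\big),\\
\x(k+1)&=\hard\big(\x(k)+\tfrac\tau\gamma\A^\top\rr(k+1),\theta\big),\\
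\y(k+1)&=\y(k)-\beta\big(\A\x(k+1)+\rr(k+1)-\bb\big).
\end{align*}
We start it from zero. Setting $\p(k)=\frac\tau\gamma\rr(k+1)$ and eliminating $\y$ as in \cite{sx} gives Alg.~\ref{alg}. We have changed only the output.

\begin{algorithm}[ht]
Input: $\bb,\A$, parameters $\theta>0$, $\tau>0$, $\gamma\ge0$, and a number of iterations $K$.\\
Initialization: $\x(-1)=\x(0)=\mathbf0$, $\p(-1)=\mathbf0$.\\
Iteration: for $k=0,\dots,K-1$,
\begin{enumerate}
\item $\p(k)=\frac1{1+\gamma}\big(\p(k-1)+\tau(\bb-\A(2\x(k)-\x(k-1)))\big)$;
\item $\z(k+1)=\x(k)+\A^\top\p(k)$;
\item $\x(k+1)=\hard(\z(k+1),\theta)$.
\end{enumerate}
Output: $\bar\x(K)=\frac1K\sum_{k=1}^K\x(k)$ and $\hat S=\bigcup_{k=1}^K\supp(\x(k))$.
\caption{Averaged ADMM for $\ell_0$-LS}\label{alg}
\end{algorithm}

The value $\gamma=0$ is the limit $\alpha\to0$, in which the iteration takes the primal-dual form of \cite{cp}. Replacing step 3 by $\x(k+1)=H_{s'}(\z(k+1))$ gives IAD with sparsity level $s'$ and step size $\mu=2\tau/(1+\gamma)$.

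Every iterate of Alg.~\ref{alg} satisfies $\|\x(k)-\x\|^2\ge\sum_{|x_i|\le\theta/2}x_i^2$. For large $\theta$, no single iterate is appreciably better than the zero vector.

\subsection{The scalar recursion}
Let $\pi_k(a),\zeta_k(a),\xi_k(a)$ be the values of $\p(k),\z(k),\x(k)$ when $m=n=1$, $\A=1$ and $\bb=a$:
\begin{equation}
\pi_k=\frac{\pi_{k-1}+\tau(a-2\xi_k+\xi_{k-1})}{1+\gamma},\qquad
\zeta_{k+1}=\xi_k+\pi_k,\qquad \xi_{k+1}=\hard(\zeta_{k+1},\theta). \label{eq:scalar}
\end{equation}
We say that $a$ \emph{spikes} at time $k$ if $\xi_k(a)\ne0$. The three functions are odd, and they are linear in $a$ once the spike times are given. Each therefore equals $ca$, with $c$ in a finite set that depends only on $k,\tau,\gamma$. Moreover $|c|\le C^{k+1}$ for some $C=C(\tau)$. As long as $\xi_1=\dots=\xi_k=0$,
\begin{equation}
\pi_k=\zeta_{k+1}=\nu_ka,\qquad\text{where}\quad \nu_k=\tau\sum_{i=1}^{k+1}(1+\gamma)^{-i}. \label{eq:nu}
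\end{equation}

For $\gamma=0$, put $\omega_k=\tau(ka-\sum_{i=1}^k\xi_i)$. Summing \eqref{eq:scalar} gives
\begin{equation}
\pi_k=\omega_k+\tau a-\tau\xi_k,\qquad \zeta_{k+1}=\omega_k+\tau a+(1-\tau)\xi_k. \label{eq:omega}
\end{equation}
Thus $\omega_k$ stores what has not yet been emitted, as in $\Sigma\Delta$ modulation \cite{dd} and error feedback \cite{scj}. If also $\tau=1$, then
\begin{equation}
\omega_k=\zeta_k-\xi_k,\qquad \zeta_k=(k-k')a, \label{eq:age}
\end{equation}
where $k'$ is the last spike time before $k$, or $0$ if there is none.

Define the \emph{sawtooth} $\psi_\tau$ by $\psi_\tau(u)=u$ for $u\le1$ and $\psi_\tau(u)=\psi_\tau(u-\tau)$ for $u>1$.

\begin{lemma}\label{lem:saw}
Let $\gamma=0$, $1/2<\tau<3/2$ and $a>0$. There is $d_0=d_0(\tau)>0$ such that $|\omega_k|\le\theta$ and $|\pi_k|\le5\theta$ for all $k$ whenever $\tau a\le d_0\theta$. If $a$ is fixed, $\theta\to\infty$, $\tau k/\theta\to t$ and $ta\notin\{1,1+\tau,1+2\tau,\dots\}$, then $\omega_k/\theta$ and $\pi_k/\theta$ both tend to $\psi_\tau(ta)$.
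\end{lemma}

\section{Theoretical analysis}
We state the results here and defer all proofs, including that of Lemma~\ref{lem:saw}, to the supplementary.

\begin{definition}
For parameters $\theta,\tau,\gamma,K$, let
\[
\lambda_k=\frac{\E\pi_k(X)^2+\nu_k^2\sigma^2}{\theta^2},\qquad
\Lambda_K=\max_{0\le k<K}\lambda_k,\qquad
\cE_K=\E\Big(\frac1K\sum_{k=1}^K\xi_k(X)-X\Big)^2 .
\]
The parameters are \emph{regular} if $\PP(|\zeta_k(X)|=\theta)=0$ for $1\le k\le K$.
\end{definition}

Since $\zeta_k(X)/X$ lies in a finite set independent of $\theta$, regularity excludes at most countably many $\theta$. It excludes none if $X$ has no atoms.

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model} and Alg.~\ref{alg} with fixed regular parameters.
\begin{enumerate}
\item If $\rho>\Lambda_K$, then $\|\x(k)-\xi_k(\x)\|=o(\sqrt s)$ for $k\le K$. In particular,
\[
\|\bar\x(K)-\x\|^2=(\cE_K+o(1))s,\qquad |\hat S\setminus S|=o(s).
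\]
\item If $\rho<\Lambda_K$ and $\rho\notin\{\lambda_0,\dots,\lambda_{K-1}\}$, then the iteration diverges. For every constant $M$, w.h.p.\ $\|\bar\x(j)\|\ge M2^j\sqrt s$ for all $j\ge K$.
\end{enumerate}
\end{theorem}

So $\Lambda_K$ is the exact location of a phase transition. To evaluate it for large thresholds, put
\[
\Phi_\tau(t)=\E\,\psi_\tau(t|X|)^2,\qquad \Lambda(X,\tau)=\sup_{t\ge0}\Phi_\tau(t).
\]

\begin{theorem}\label{thm:saw}
\leavevmode
\begin{enumerate}
\item Let $\gamma=0$, $1/2<\tau<3/2$, $T>0$ and $K=\lceil T\theta/\tau\rceil$. Let $X$ have no atoms and, if $\tau\ne1$, let it be sub-Gaussian. Then, as $\theta\to\infty$,
\[
\Lambda_K\to\max_{0\le t\le T}\big(\Phi_\tau(t)+\sigma^2t^2\big),\qquad \cE_K\to\Phi_\tau(T)/T^2.
\]
\item If $|X|$ has a nonincreasing density on $(0,\infty)$, then $\Lambda(X,1)=1/3$.
\item If $X$ is a centered Gaussian, then $\lim_{\tau\uparrow3/2}\Lambda(X,\tau)=\Lambda(X,3/2)=1/4$.
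\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $X,\tau,\gamma$ be as in part 1 of Theorem~\ref{thm:saw}, and let $\rho>\Lambda=\Lambda(X,\tau)$. For every $\eta>0$ there are $\theta$ and $K$, independent of $m,n,s$, such that w.h.p.
\[
\|\bar\x(K)-\x\|^2\le\frac{\Lambda}{\rho-\Lambda}\|\e\|^2+\eta s .
\]
If $\e=\mathbf0$, they can be chosen so that $\x$ is w.h.p.\ recovered exactly by projecting out the columns in $\hat S$, running hard thresholding pursuit (HTP) on the remaining columns, and solving one least squares problem.
\end{corollary}

Thus $(\frac12+\varepsilon)s\ln(n/s)$ measurements suffice for Gaussian signals, and $(\frac23+\varepsilon)s\ln(n/s)$ suffice for uniform or Laplace signals. For regular parameters, the spike times of $X$ up to time $K$ are almost surely locally constant in $\gamma$. Hence $\Lambda_K$ and $\cE_K$ are continuous at $\gamma=0$, and the corollary remains true for all sufficiently small $\gamma>0$.

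The next theorem limits what other parameters can achieve. By \eqref{eq:nu}, an amplitude $a$ spikes by time $K$ if and only if $|a|>t_K$, where $t_K=\theta/\nu_{K-1}$. Hence $\cE_K\ge\E[X^2;|X|\le t_K]$.

\begin{theorem}\label{thm:lower}
For all parameters, the following hold.
\begin{enumerate}
\item $\Lambda_K\ge t^{-2}\,\E[X^2;|X|\le t]$ for every $t>t_K$.
\item $t_K\ge\frac\gamma{1+\gamma}\sqrt{\E X^2/\Lambda_K}$.
\item If $\gamma=0$ and $\tau=1$, then $\sup_K\Lambda_K\ge\PP(|X|\le\theta)$.
\end{enumerate}
\end{theorem}

By part 1 with $t=1$, any parameters that produce a spike have $\Lambda_K\ge1$ for $X=\pm1$ and $\Lambda_K\ge1/3$ for $X$ uniform on $[-1,1]$. Part 2 shows that long memory is necessary: for Gaussian signals, $\cE_K\to0$ with $\Lambda_K$ bounded forces $\gamma\to0$. Part 3 shows that stopping is necessary too. Take Gaussian signals, $\sigma=\gamma=0$, $\tau=1$, a generic $\rho\in(1/3,1)$ and a large $\theta$. The average first becomes accurate. Later the sawtooth waves return to a common phase and the iteration diverges.

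For IAD, a threshold that is too large corresponds to a sparsity level that is too small.

\begin{theorem}\label{thm:iad}
Let $\sigma=0$ and let $X$ have no atoms. There is $\rho_0<1$, depending only on the law of $X$, with the following property. Let $\rho>\rho_0$ and $T>0$, and let $\varepsilon>0$ be fixed and sufficiently small. Then IAD with $\gamma=0$, $\mu=2$, $s'=\lfloor\varepsilon s\rfloor$ and $K=\lceil T/\varepsilon\rceil$ satisfies w.h.p.
\[
\|\bar\x(K)-\x\|\le\frac3T\|\x\|.
\]
\end{theorem}

\section{Comparisons}
Table~\ref{tb} collects the noiseless critical values of $\rho$ for arbitrarily small error. For given $m$ and $n$, the critical sparsity is asymptotically proportional to $1/\rho$, which gives the relative gains. The lower bound is $\sup_tt^{-2}\E[X^2;|X|\le t]$, from Theorem~\ref{thm:lower}. For CARS signals the value $1$ is approached with $\gamma=0$, $\tau=K=1$ and $\theta\uparrow1$.

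\begin{table}[ht]
\caption{Critical values of $\rho=m/(2s\ln(n/s))$ and relative gains in sparsity.}\label{tb}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Signals & $\ell_1$ minimization & Alg.~\ref{alg} & Lower bound for Alg.~\ref{alg} & Gain over $\ell_1$\\
\hline
CARS & $1$ & $1$ & $1$ & $0\%$\\
Uniform & $1$ & $1/3$ & $1/3$ & $200\%$\\
Gaussian & $1$ & $1/4$ & $\approx0.214$ & $300\%$\\
\hline
\end{tabular}
\end{table}

The lower bound is also the threshold that the state evolution of Bayesian GAMP \cite{takeuchi} gives in the noiseless limit; we do not use this in any proof. With constant parameters and no Onsager correction, Alg.~\ref{alg} therefore matches that benchmark for CARS and uniform signals. For Gaussian signals it needs about $17\%$ more measurements.

The contrast between the first and last rows is of the kind reported in \cite{sx}. Our results are asymptotic, however, and the proofs involve error terms of order $(\ln(n/s))^{-1/2}$. They make no prediction for the $200\times1000$ matrices used there, and we report no simulations.

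\section{Conclusions}
ADMM for $\ell_0$-LS recovers entries below its threshold through the average of its iterates. It has a sharp phase transition, which for Gaussian signals can be moved to a quarter of the $\ell_1$ transition. Two constants remain undetermined. For Gaussian signals, the infimum of the critical value over all parameters with vanishing error lies between about $0.214$ and $1/4$. For IAD we have proved only that $\rho_0<1$.

\section*{Supplementary: proofs}
\subsection{Proof of Lemma~\ref{lem:saw}}
Divide $\xi_k,\zeta_k,\pi_k,\omega_k$ by $\theta$, and put $d=\tau a/\theta$. Choose $d_0>0$ with $2|1-\tau|(1+d_0)+d_0\le1$, and let $d\le d_0$. Suppose that $\xi_k=0$ and $|\omega_k|\le1$, as is true for $k=0$. By \eqref{eq:omega} there are two cases.
\begin{itemize}
\item If $\omega_k+d\le1$, then $\xi_{k+1}=0$ and $\omega_{k+1}=\omega_k+d$.
\item Otherwise $\xi_{k+1}=v:=\omega_k+d\in(1,1+d]$ and $\omega_{k+1}=(1-\tau)v$. Then $\zeta_{k+2}=2(1-\tau)v+d\in[-1,1]$, so $\xi_{k+2}=0$ and $\omega_{k+2}=(1-\tau)v+d\in[-1,1]$.
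\end{itemize}
By induction, $|\omega_k|\le1$ and $|\pi_k|\le(1+\tau)(1+d)\le5$ for all $k$.

Let $N_k$ be the number of spikes up to time $k$. The two cases show that
\[
\tau N_k\le kd+1,\qquad |\omega_k-(kd-\tau N_k)|\le\tau N_kd,
\]
and that $\omega_k\ge1-\tau-d$ if $N_k\ge1$. Now let $d\to0$ and $kd\to ta$. Every limit point $N$ of the bounded sequence $N_k$ satisfies $ta-\tau N\le1$. If $N\ge1$, it also satisfies $ta-\tau(N-1)\ge1$, and equality is excluded by hypothesis. So $N$ is the least nonnegative integer with $ta-\tau N\le1$, and $\omega_k\to\psi_\tau(ta)$. The same argument applies to $N_{k-1}$. Hence $\xi_k=0$ eventually, and $\pi_k=\omega_k+d$ has the same limit. \qed

\subsection{Auxiliary lemmas}
\begin{lemma}\label{lem:gauss}
In the model \eqref{eq:model}, the following hold.
\begin{enumerate}
\item Fix $\varepsilon\in(0,1]$. W.h.p., for all $U$ with $|U\setminus S|\le\varepsilon s$,
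\[
\|\A_U^\top\A_U-\I\|\le\big(1+2\sqrt{\varepsilon/\rho}\big)^2-1,\qquad
\|\A_U^\top\e\|\le2\sqrt{\varepsilon/\rho}\,\|\e\|.
\]
Hence these quantities are $o(1)$ and $o(\sqrt s)$ for every random $U$ with $|U\setminus S|=o(s)$, however $U$ depends on $\A$.
\item All $m$ singular values of $\A$ are $(1+o(1))\sqrt{n/m}$.
\item Let $\h\in\mathbb R^m$ be independent of the columns outside $S$, with $\|\h\|^2/s\to\lambda\theta^2$ in probability. Fix $u>0$, and let $N$ be the number of $j\notin S$ with $|\A_j^\top\h|>u\theta$. If $\lambda<\rho u^2$, then $N=o(s)$. If $\lambda>\rho u^2$, then w.h.p.\ $N\ge s(n/s)^c$ for a constant $c>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $q\ge l$, the singular values of a $q\times l$ standard Gaussian matrix lie within $\sqrt l+r$ of $\sqrt q$, except with probability at most $2e^{-r^2/2}$ \cite{ds}. Applied to $\sqrt m\A^\top$ with $r=\sqrt m$, this gives part 2.

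For a fixed $U$ with $|U|\le2s$, the same bound puts the singular values of $\A_U$ within $\sqrt{2s/m}+t$ of $1$. Gaussian concentration gives $\|\A_U^\top\e\|\le(\sqrt{2s/m}+t)\|\e\|$. The total failure probability is at most $3e^{-mt^2/2}$. It suffices to treat maximal sets $U$, of which there are at most $\exp((1+o(1))\varepsilon s\ln(n/s))$. For $t=\frac32\sqrt{\varepsilon/\rho}$ we have $mt^2/2\sim\frac94\varepsilon s\ln(n/s)$, and a union bound gives part 1.

Given $\h$, the count $N$ is binomial with $n-s$ trials and success probability
\[
\PP\big(|\mathcal N(0,1)|>u\theta\sqrt m/\|\h\|\big)=(n/s)^{-\rho u^2/\lambda+o(1)},
\]
where the exponent is read as tending to $-\infty$ if $\lambda=0$. Markov's and Chebyshev's inequalities give part 3.
\end{proof}

Let $(\mathrm I_k)$ be the following statement: for every $i\le k$, $\|\x(i)-\xi_i(\x)\|=o(\sqrt s)$ and $|\supp(\x(i))\setminus S|=o(s)$.

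\begin{lemma}\label{lem:step}
Assume $(\mathrm I_k)$, and put $\h=\A\pi_k(\x)+\nu_k\e$. Then:
\begin{enumerate}
\item $\h$ is independent of the columns outside $S$, $\|\h\|^2/s\to\lambda_k\theta^2$, and $\|\p(k)-\h\|=o(\sqrt s)$;
\item $\|(\z(k+1)-\zeta_{k+1}(\x))_{S\cup J}\|=o(\sqrt s)$ for every random set $J$ with $|J|=o(s)$;
\item for each $\eta>0$, only $o(s)$ indices $j\notin S$ satisfy $|z_j(k+1)-\A_j^\top\h|>\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F=\bigcup_{i\le k}\supp(\x(i))\setminus S$. Comparing step 1 of Alg.~\ref{alg} with \eqref{eq:scalar} gives $\p(k)=\h+\A\dd$, where $\dd$ is a fixed linear combination of the vectors $\x(i)-\xi_i(\x)$, $i\le k$. So $\dd$ is supported on $S\cup F$, and both $\|\dd\|$ and $\|\A\dd\|$ are $o(\sqrt s)$. The vector $\pi_k(\x)$ is supported on $S$ and does not depend on $\A$. Part 1 follows from Lemma~\ref{lem:gauss}(1) and the law of large numbers.

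For part 2, apply Lemma~\ref{lem:gauss}(1) with $U=S\cup F\cup J$ to the identity
\[
\z(k+1)-\zeta_{k+1}(\x)=\x(k)-\xi_k(\x)+\dd+(\A^\top\A-\I)(\pi_k(\x)+\dd)+\nu_k\A^\top\e .
\]

For $j\notin S\cup F$, the difference in part 3 equals $\A_j^\top\A\dd$. If its magnitude exceeds $\eta$ for $N'$ indices, then Lemma~\ref{lem:gauss}(1) with $\varepsilon=1$ gives
\[
\eta\sqrt{\min(N',s)}\le\max_{|J|\le s}\|\A_J\|\,\|\A\dd\|=o(\sqrt s).
\]
Hence $N'=o(s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Part 1.} The statement $(\mathrm I_0)$ is trivial. Assume $(\mathrm I_k)$ and $\lambda_k<\rho$, and choose $u<1$ with $\lambda_k<\rho u^2$. By Lemma~\ref{lem:gauss}(3) and Lemma~\ref{lem:step}(3) with $\eta=(1-u)\theta$, the set $J=\supp(\x(k+1))\setminus S$ has size $o(s)$. By Lemma~\ref{lem:step}(2), $\|\x(k+1)_J\|=o(\sqrt s)$.

For $i\in S$, write $z_i=z_i(k+1)$ and $z_i'=\zeta_{k+1}(x_i)$. Let $D$ be the set of $i\in S$ for which exactly one of $|z_i|,|z_i'|$ exceeds $\theta$. For each $\eta>0$,
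\[
|D|\le\#\{i\in S:\ ||z_i'|-\theta|\le\eta\}+\eta^{-2}\sum_{i\in S}(z_i-z_i')^2 .
\]
The second term is $o(s)$ by Lemma~\ref{lem:step}(2). Letting $\eta\to0$ and using regularity gives $|D|=o(s)$. Since
\[
|\hard(z_i,\theta)-\hard(z_i',\theta)|\le|z_i-z_i'|+\theta\,1_{i\in D},
\]
we obtain $(\mathrm I_{k+1})$. The error formula follows from $(\mathrm I_K)$ and the law of large numbers.

\emph{Part 2.} Let $k<K$ be the first index with $\lambda_k>\rho$. All earlier $\lambda_i$ are less than $\rho$, so $(\mathrm I_k)$ holds. In particular $\x(i)$ for $i\le k$, $\A\x(k)$, $\p(k)$ and $\bb$ have norm at most a constant times $\sqrt s$, w.h.p. Choose $u>1$ with $\rho u^2<\lambda_k$. By Lemma~\ref{lem:gauss}(3) and Lemma~\ref{lem:step}(3), w.h.p.\ $\x(k+1)$ has at least $\frac12s(n/s)^c$ nonzero entries. Hence $\|\x(k+1)\|^2\ge\frac12\theta^2s(n/s)^c$.

Since $\langle\x(k+1),\z(k+1)\rangle=\|\x(k+1)\|^2$, we have
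\[
\langle\A\x(k+1),\p(k)\rangle=\|\x(k+1)\|^2-\langle\x(k+1),\x(k)\rangle\ge\tfrac12\|\x(k+1)\|^2 .
\]
Therefore $\|\A\x(k+1)\|\ge c'\|\x(k+1)\|^2/\sqrt s$ for a constant $c'>0$. This is of larger order than both $\sqrt m$ and $\|\x(k+1)\|$. Also $\|(1+\gamma)\p(k+1)+2\tau\A\x(k+1)\|=O(\sqrt s)$. With $C=2(1+\gamma)/\tau$, it follows that w.h.p.
\begin{equation}
\|\p(j)\|\ge\max(8\theta\sqrt m,\|\bb\|),\qquad \|\A\x(j)\|\le C\|\p(j)\| \label{eq:blow}
\end{equation}
for $j=k+1$.

The rest is deterministic, given Lemma~\ref{lem:gauss}(2). Put $R=n/m$ and $\Delta_j=\x(j+1)-\x(j)$, and assume \eqref{eq:blow} for some $j$. The vector $\Delta_j$ differs from $\A^\top\p(j)$ by at most $\theta\sqrt n\le\frac18\sqrt R\|\p(j)\|$ in norm. Thus
\[
\tfrac34\sqrt R\|\p(j)\|\le\|\Delta_j\|\le\tfrac54\sqrt R\|\p(j)\|,\qquad \|\A\Delta_j\|\ge\tfrac34R\|\p(j)\|.
\]
Step 1 reads $(1+\gamma)\p(j+1)=\p(j)+\tau(\bb-\A\x(j))-2\tau\A\Delta_j$. For $R$ larger than a constant, we get
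\[
(1+\gamma)\|\p(j+1)\|\ge\tau\|\A\Delta_j\|,\qquad \|\A\x(j+1)\|\le2\|\A\Delta_j\|.
\]
So \eqref{eq:blow} holds for $j+1$, and $\|\p(j)\|$ grows by a factor of order at least $R$ at each step.

Consequently $\|\Delta_{j+1}\|\ge4\|\Delta_j\|$ for all $j\ge k$. For $j=k$ this uses that $\|\p(k+1)\|$ is of larger order than $\|\Delta_k\|\sim\|\x(k+1)\|$. Finally, $j\bar\x(j)=\sum_{i<j}(j-i)\Delta_i$ and $\sum_{l\ge1}(l+1)4^{-l}=7/9$. Hence, uniformly in $j>k$,
\[
\|\bar\x(j)\|\ge\frac{2\cdot4^{j-1-k}}{9j}\|\Delta_k\|-O(\sqrt s).
\]
As $\|\Delta_k\|/\sqrt s\to\infty$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:saw}}
\emph{Part 1.} Let $k=k(\theta)\le K$ satisfy $\tau k/\theta\to t$. Since $X$ has no atoms, Lemma~\ref{lem:saw} shows that $\pi_k(X)^2/\theta^2$ and $\omega_k(X)^2/\theta^2$ tend almost surely to $\psi_\tau(t|X|)^2$. They are bounded on the event $\{\tau|X|\le d_0\theta\}$.

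The complementary event contributes $o(1)$ to their expectations. If $\tau=1$, this is because \eqref{eq:age} bounds both by $(2K+1)^2X^2/\theta^2=O(X^2)$. If $X$ is sub-Gaussian, the bound $|c|\le C^{k+1}$ shows that the contribution is at most $e^{O(\theta)}\E[X^2;\tau|X|>d_0\theta]\le e^{O(\theta)-c''\theta^2}$, for some $c''>0$.

As $\nu_k=\tau(k+1)$, we get $\lambda_k\to\Phi_\tau(t)+\sigma^2t^2$. Every $t\in[0,T]$ arises from such a sequence with $k<K$, and every sequence $k<K$ has a subsequence of this kind. This gives the limit of $\Lambda_K$. The limit of $\cE_K=\E\omega_K(X)^2/(\tau K)^2$ is the case $k=K$.

\emph{Part 2.} For $\tau\in[\frac12,\frac32]$, let $\kappa_\tau=1-\tau+\tau^2/3$. The cubic $y^3/3-\kappa_\tau y$ has the same value at $1$ and at $1-\tau$, so
\[
G_\tau(u):=\int_0^u(\psi_\tau(v)^2-\kappa_\tau)\,dv=\tfrac13\psi_\tau(u)^3-\kappa_\tau\psi_\tau(u).
\]
A nonincreasing density is a mixture of uniform densities on intervals $[0,Y]$ with $Y>0$ (Khinchin's representation). Hence
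\begin{equation}
\Phi_\tau(t)-\kappa_\tau=\E\,\frac{G_\tau(tY)}{tY}. \label{eq:khin}
\end{equation}
Since $|G_\tau(u)|\le\min(u,1)$, we have $\Phi_\tau(t)\to\kappa_\tau$ as $t\to\infty$, uniformly in $\tau$. For $\tau=1$, we have $\kappa_1=1/3$ and $G_1=(\psi_1^3-\psi_1)/3\le0$. This proves part 2.

\emph{Part 3.} By dominated convergence, $\Phi_\tau(t)$ is jointly continuous in $(\tau,t)$. Together with the uniform limit above, this makes $\Lambda(X,\tau)$ continuous in $\tau$. Since $\kappa_{3/2}=1/4$, it remains to show that $\Phi_{3/2}\le1/4$.

By scaling, let $X$ be standard. Then $Y$ has density proportional to $y^2e^{-y^2/2}$. Put
\[
g_0=12G_{3/2}=4\psi_{3/2}^3-3\psi_{3/2},\qquad g_{i+1}(u)=\int_0^uv\,g_i(v)\,dv .
\]
By \eqref{eq:khin} and two integrations by parts, $\Phi_{3/2}(t)-\frac14$ is a positive multiple of
\[
\int_0^\infty u\,g_0(u)e^{-u^2/2t^2}du=t^{-4}\int_0^\infty u\,g_2(u)e^{-u^2/2t^2}du .
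\]
So it suffices to prove that $g_2\le0$.

Write $u=y+\frac32j$ with an integer $j\ge0$ and $-\frac12<y\le1$, so that $\psi_{3/2}(u)=y$. Integration gives
\[
g_1(u)=C_j-y^2B_j(y),\qquad B_j(y)=\tfrac94j+y-\tfrac32jy^2-\tfrac45y^3 .
\]
Here $C_0=0$, and continuity gives $C_{j+1}=C_j+\frac{27}{160}-\frac9{32}j$. Thus $C_1=\frac{27}{160}$, $C_2=\frac9{160}$, and $C_j<0$ for $j\ge3$. For $j\ge1$, the function $B_j$ is concave on $[-\frac12,1]$. Comparing endpoint values gives $B_j\ge\frac34j+\frac15$ on that interval, and $B_1\ge\frac94$ on $[0,\frac12]$. We now follow $g_2$ over five intervals.
\begin{itemize}
\item On $[0,\frac32]$: $g_1\le0$ on $[0,1]$, and $g_1$ increases on $[1,\frac32]$. So $g_2$ is largest at an endpoint. We have $g_2(0)=0$ and $g_2(\frac32)=-\frac3{35}+\frac{45}{1792}<-0.06$.
\item On $[\frac32,2]$: $g_1\le C_1-\frac94y^2$, which is positive only for $y<0.28$. So $g_2$ rises by at most $1.78\cdot\frac23C_1\cdot0.28<0.057$, and it stays negative.
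\item On $[2,\frac52]$: $g_1\le C_1-\frac{19}{80}<-0.068$. So $g_2$ falls by more than $0.068$.
\item On $[\frac52,4]$: $g_1\le C_2-1.7y^2$, which is positive only for $|y|<0.19$. So $g_2$ rises by at most $4\cdot\frac43C_2\cdot0.19=0.057$.
\item On $(4,\infty)$: $g_1<0$, so $g_2$ decreases.
\end{itemize}
Hence $g_2\le0$ everywhere. \qed

\subsection{Proof of Corollary~\ref{cor}}
Choose $T$ with $\Lambda+\sigma^2T^2<\rho$ and $\Lambda/T^2<\Lambda\sigma^2/(\rho-\Lambda)+\eta$. For large $\theta$, Theorems~\ref{thm:main} and \ref{thm:saw} give the error bound.

Now let $\e=\mathbf0$. Fix $0<\varepsilon\le1/4$ with $(1+4\sqrt{\varepsilon/\rho})^2\le3/2$, and put $l=\lfloor\varepsilon s\rfloor$. Take $T$ so large that also $\PP(|X|\le1/T)<\varepsilon$. Since $t_K\le1/T$, every amplitude larger than $1/T$ spikes by time $K$. If $\xi_k(x_i)\ne0$ but $x_i(k)=0$, these two numbers differ by more than $\theta$. By Theorem~\ref{thm:main}, this happens for only $o(s)$ indices. Hence w.h.p.\ $|S\setminus\hat S|\le l$ and $|\hat S\setminus S|\le l$.

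Let $\mathbf P$ be the orthogonal projection onto the orthogonal complement of the range of $\A_{\hat S}$. Then $\mathbf P\bb=\mathbf P\A\x_{S\setminus\hat S}$. Let $J$ be disjoint from $\hat S$ with $|J|\le3l$. By Lemma~\ref{lem:gauss}(1), the Gram matrix of $\A_{\hat S\cup J}$ has its eigenvalues in $[\frac12,\frac32]$. So does its Schur complement $\A_J^\top\mathbf P\A_J$. The columns of $\mathbf P\A$ outside $\hat S$ therefore have restricted isometry constant $\delta_{3l}\le1/2$.

If $\delta_{3l}<1/\sqrt3$, HTP recovers every $l$-sparse vector from exact measurements in finitely many steps \cite{foucart}. It thus returns $\x_{S\setminus\hat S}$. A least squares fit of $\bb-\A\x_{S\setminus\hat S}$ on $\hat S$ gives the remaining entries. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
For part 1, let $k$ be the first index with $\nu_kt>\theta$. Then $k<K$, and no amplitude with $|a|\le t$ has spiked by time $k$. By \eqref{eq:nu},
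\[
\lambda_k\ge\nu_k^2\theta^{-2}\,\E[X^2;|X|\le t]\ge t^{-2}\,\E[X^2;|X|\le t].
\]

For part 2, combine $\Lambda_K\ge\lambda_0\ge\nu_0^2\,\E X^2/\theta^2$ with $\gamma\nu_{K-1}\le\tau=(1+\gamma)\nu_0$.

For part 3, \eqref{eq:age} shows that $a$ spikes exactly at the multiples of $N(a)=\lfloor\theta/|a|\rfloor+1$. Let $k+1=l!$. If $2\le N(a)\le l$, then $\xi_k=0$ and $|\pi_k|=|\zeta_{k+1}|>\theta$. Thus $\lambda_k\ge\PP(2\le N(X)\le l)$, which tends to $\PP(|X|\le\theta)$ as $l\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:iad}}
Here $\tau=1$ and $\gamma=0$. Run \eqref{eq:scalar} with $a=X$, using at time $k$ a threshold $\theta_k>0$ such that $\PP(|\zeta_k|>\theta_k)=\varepsilon$. The identities \eqref{eq:omega} and \eqref{eq:age} still hold. They show that $|\zeta_k|$ has no atoms, so $\theta_k$ exists. This recursion is a continuum version of the rule ``cut the tallest'' in bamboo garden trimming \cite{bamboo}. We write $\|\cdot\|_{L^2}$ for the root mean square.

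\emph{Step 1: reduction to the scalar recursion.} We claim that IAD satisfies $(\mathrm I_K)$ provided that
\begin{equation}
\E\pi_k^2<\rho\,\theta_{k+1}^2\qquad(0\le k<K). \label{eq:iadcond}
\end{equation}
Assume $(\mathrm I_k)$. Lemma~\ref{lem:step} and the proof of Theorem~\ref{thm:main}(1) apply with $\theta_{k+1}$ in place of $\theta$. They show that $\hard(\z(k+1),\theta_{k+1})$ is within $o(\sqrt s)$ of $\xi_{k+1}(\x)$. They also show that it has $\varepsilon s+o(s)$ nonzero entries, of which $o(s)$ lie outside $S$.

This vector and $H_{s'}(\z(k+1))$ keep nested sets of indices, which therefore differ by a set $J$ of size $o(s)$. Since $\E\zeta_{k+1}^2<\infty$, any $o(s)$ entries of $\zeta_{k+1}(\x)$ have norm $o(\sqrt s)$. Lemma~\ref{lem:step}(2) then gives $\|\z(k+1)_J\|=o(\sqrt s)$, and $(\mathrm I_{k+1})$ follows.

\emph{Step 2: a lower bound on the thresholds.} Choose $0<q'<q$ with $\PP(|X|>q)=\frac14$ and $\PP(|X|>q')=\frac12$. Let $l$ be the largest integer with $l\varepsilon<\frac14$. For small $\varepsilon$, we have $l\varepsilon\ge\frac15$. Put $j=\min(k,l)$. The probability of a spike at one of the $j-1$ times before $k$ is at most $(j-1)\varepsilon$. By \eqref{eq:age}, $\PP(|\zeta_k|>jq)\ge\frac14-(j-1)\varepsilon>\varepsilon$. Hence
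\begin{equation}
\theta_k\ge q\min(k,l). \label{eq:thetalow}
\end{equation}

\emph{Step 3: a fixed fraction stays away from the threshold.} We show that there is $c>0$, depending only on the law of $X$, such that for all small $\varepsilon$ and all $k\ge1$,
\begin{equation}
\E\omega_k^2\le(1-c)\theta_k^2. \label{eq:gap}
\end{equation}
We always have $|\omega_k|\le\theta_k$. If $k\le l$, then $|\omega_k|\le kq'\le(q'/q)\theta_k$ on the event $\{|X|\le q'\}$. This event has probability $\frac12$, which suffices.

Let $k>l$. Fix $u\in(0,\frac12)$ so small that $\E[|X|;|X|>q/(4u)]\le q/60$. Put $w=\lfloor ul\rfloor$, which is at least $ul/2$ for small $\varepsilon$. Let $Z$ be the number of spikes at the times $k-w+1,\dots,k$, so that $\E Z=w\varepsilon$. By \eqref{eq:thetalow}, the thresholds at these times are at least $\theta_*=ql/2$. Consecutive spikes in this window are more than $\theta_*/|X|$ apart, so $Z\le1+w|X|/\theta_*$.

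Let $B=\{w|X|\le\theta_*/2\}$. On $B$ we have $Z\le1$. Off $B$ we have $Z\le3w|X|/\theta_*$ and $|X|>q/(4u)$, so
\[
\E[Z;B^c]\le\frac{6w}{ql}\cdot\frac q{60}\le\frac{w\varepsilon}2 .
\]
Therefore $\PP(B\cap\{Z=1\})\ge w\varepsilon/2\ge u/20$. On this event, $|\omega_k|\le w|X|\le\theta_k/2$. This proves \eqref{eq:gap}.

\emph{Step 4: conclusion.} Put $\rho_0=1-c$. Let $\eta(\varepsilon)$ be the supremum of $\|X1_{B'}\|_{L^2}$ over events $B'$ of probability at most $\varepsilon$. Then $\eta(\varepsilon)\to0$ as $\varepsilon\to0$, and $\|\xi_k\|_{L^2}\le k\eta(\varepsilon)$ by \eqref{eq:age}. For $k<K$, \eqref{eq:thetalow} gives $\theta_{k+1}\ge c_T(k+1)$, where $c_T>0$ does not depend on $\varepsilon$. Since $\pi_k=\omega_{k+1}+\xi_{k+1}-\xi_k$,
\[
\|\pi_k\|_{L^2}/\theta_{k+1}\le\sqrt{\rho_0}+2\eta(\varepsilon)/c_T .
\]
So \eqref{eq:iadcond} holds for $\rho>\rho_0$ and small $\varepsilon$.

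Finally, $\omega_{k+1}$ is obtained from $\zeta_{k+1}=\omega_k+X$ by deleting its largest magnitudes on an event of probability $\varepsilon$. Hence
\[
\|\omega_{k+1}\|_{L^2}\le\sqrt{1-\varepsilon}\,\big(\|\omega_k\|_{L^2}+\|X\|_{L^2}\big),
\]
and by induction $\|\omega_k\|_{L^2}\le2\|X\|_{L^2}/\varepsilon$. By $(\mathrm I_K)$ and the law of large numbers, $\|\bar\x(K)-\x\|/\|\x\|$ tends in probability to $\|\omega_K\|_{L^2}/(K\|X\|_{L^2})\le2/T$. \qed

\end{document}
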